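# A Local Proof of the Equivalence of Two Reload Cost Tree Formulations

Claude

*Autonomous unpublished manuscript*

**In this article, we give a short proof of a theorem of Gamvros, Gouveia, and Raghavan on the reload cost spanning tree problem (RCSTP). The theorem states that the line graph and colored graph formulations have the same linear programming bound, provided the reload costs at each node depend only on the colors and satisfy the triangle inequality. The original proof decomposes flows into paths and translates the paths between two expanded graphs. We instead keep the arc flows fixed and work at a single node, where one direction is a summation and the other is a repeated matrix pivot. We also shorten the proof that the RCSTP is NP-complete, using a single source, unit reload costs, and two colors.**

**Keywords:** reload costs; spanning trees; linear programming relaxations; transportation problem; elimination

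## 1. INTRODUCTION

A reload cost is paid when traffic changes technology or carrier at a node, as when a signal passes from a satellite link to a fiber or a container passes from a ship to a train. Such a cost belongs to a pair of consecutive edges, so a linear model needs extra variables to express it. One may use a variable for each pair of arcs at a node or, more economically, for each pair of technologies. It is then natural to ask whether the smaller model gives a weaker bound.

To state the problem, let $G=(V,E)$ be a graph in which each edge $e$ has a color $c(e)$, and let $C_j$ be the set of colors incident to node $j$. A unit of flow that enters $j$ on color $m$ and leaves on color $n$ pays $R^j_{mn}\ge 0$, where $R^j_{mm}=0$. Each commodity is an ordered pair $(s,t)$ of distinct nodes with a demand $d_{st}\ge 0$. The reload cost spanning tree problem (RCSTP) asks for a spanning tree on which routing all demands costs as little as possible. The costs satisfy the *triangle inequality* if

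$$R^j_{ln}\le R^j_{lm}+R^j_{mn}\qquad\text{for all } j\in V;\ l,m,n\in C_j. \tag{1.1}$$

We do not assume that they are symmetric.

Wirth and Steffan [10] introduced reload costs in a study of minimum diameter spanning trees. Galbiati [3] examined the approximability of that problem, and Baste et al. [2] its parameterized complexity. Amaldi et al. [1] treated paths, tours, and flows, and also proved inapproximability for rooted trees. The RCSTP is due to Gamvros, Gouveia, and Raghavan [4]. They showed that it is NP-complete and proposed the LINE-GRAPH and COLORED-GRAPH formulations. Their main modeling result [4, Proposition 5.1] is that, under (1.1), these formulations have equal linear programming bounds.

The only proof of this equality that we know of is the one in [4]. It applies the flow decomposition theorem, translates paths in both directions, appeals to optimality to exclude successive reloads at a node, and then recombines the paths and returns to the forcing constraints. Our proof needs none of these steps. Once the arc flows are written explicitly in both models, the models differ only inside individual nodes. There the first is a transportation problem and the second is a transshipment problem, whose intermediate points can be eliminated by one formula.

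The ingredients are classical. Giving each intermediate point a row and a column of a transportation table goes back to Orden [8]. Our pivot is the Gaussian elimination step that Grassmann et al. [5] use to remove a state from a Markov chain. That transshipment saves nothing under metric costs goes back to Kantorovich and Rubinstein [6]; Skandalis and Valette [9, Theorem 1.1] give a recent proof for finite metric spaces. Our contribution is to reduce the theorem of [4] to this local calculation. We carry the calculation out in full and assume none of these results.

The article is arranged as follows. Section 2 gives the shorter NP-completeness proof and is independent of the rest. Section 3 states the two formulations. Section 4 proves their equivalence and applies the same proof to stronger forcing constraints. Section 5 concludes.

## 2. COMPLEXITY OF THE RCSTP

For rational data, deciding whether some spanning tree has cost at most a given number is clearly in NP. We reduce from 3-SAT, which is NP-complete [7]. The construction is a variant of the one that [4] adopts from Wirth and Steffan [10]. We use the truth values 0 and 1 as the only colors and read the assignment from tree paths. This removes the edge exchange argument by which [4] makes the clause nodes into leaves.

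Discard any clause that contains a variable together with its negation. Create a node for each variable, a node for each clause, and three more nodes $r,w_0,w_1$. For $b\in\{0,1\}$, use edges of color $b$ to join

- $w_b$ to $r$ and to every variable, and
- each variable $x$ to every clause that is satisfied by setting $x=b$.

A change of color costs 1. There is a unit demand from $r$ to every other node, and no other demand. Hence a spanning tree has cost 0 exactly when each of its paths from $r$ is monochromatic.

Given a satisfying assignment, attach $w_0$ and $w_1$ to $r$, each variable of value $b$ to $w_b$, and each clause to a variable that satisfies it. This tree has cost 0.

Conversely, given a tree of cost 0, assign to each variable the color of its path from $r$. The path to a clause ends with an edge from some variable $x$, and the color of this edge is the value of $x$. So every clause is satisfied, and we have the following result.

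**Proposition 2.1.** *Deciding whether an RCSTP instance has a tree of cost 0 is NP-complete, even for simple graphs with two colors, unit reload costs, and unit demands from a single source. These instances satisfy (1.1).*

## 3. THE LINE-GRAPH AND COLORED GRAPH FORMULATIONS

In this section, we restate the relaxations of the two models of [4] in a common notation.

Replace each edge by two opposite arcs of the same color. For commodity $(s,t)$, omit the arcs that enter $s$ or leave $t$, and regard their flows as zero. Let $\delta^-(j)$ and $\delta^+(j)$ be the remaining arcs into and out of $j$. We call $j$ a *transit node* if $j\ne s,t$.

The variable $u_e$ selects edge $e$, and $y_a$ is the flow on arc $a$. All variables other than $u$ carry a superscript $st$, which we usually suppress. Both models impose, for every commodity,

$$\sum_{a\in\delta^+(s)}y_a=\sum_{a\in\delta^-(t)}y_a=1, \tag{3.1}$$

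$$y_{ij}+y_{ji}\le u_{\{i,j\}}\qquad\text{for all }\{i,j\}\in E, \tag{3.2}$$

$$\sum_{e\in E}u_e=|V|-1,\qquad 0\le u\le 1,\qquad y\ge 0. \tag{3.3}$$

Both minimize the sum, over commodities $(s,t)$ and their transit nodes $j$, of $d_{st}$ times a *local cost* at $j$.

### *3.1. The Line Graph Formulation*

At each transit node $j$, the LINE-GRAPH model has a variable $f_{ab}\ge0$ for the flow passing from $a\in\delta^-(j)$ to $b\in\delta^+(j)$. It requires

$$\sum_{b}f_{ab}=y_a\quad\text{for all }a\in\delta^-(j),\qquad \sum_{a}f_{ab}=y_b\quad\text{for all }b\in\delta^+(j). \tag{3.4}$$

The local cost is $\sum_{a,b}R^j_{c(a)c(b)}f_{ab}$.

In [4], the variables $y$ are substituted out. Constraint (3.11) there equates the flow passing into an arc $a$ with the flow passing out of it, and $y_a$ is this common value. The variables there that involve a dummy arc are our $y_a$ for $a$ leaving $s$ or entering $t$. The forcing constraint (3.12) there is our (3.2). (We impose it on all edges, as in its first statement in [4]. The later qualifier $i,j\ne s$ is evidently a misprint, as it would let flow leave $s$ outside the tree.)

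### *3.2. The Colored Graph Formulation*

The colored graph has a copy $j_m$ of node $j$ for each $m\in C_j$. An arc $a=(i,j)$ of color $m$ runs from $i_m$ to $j_m$ and carries the flow $y_a$, which is denoted by $g$ in [4]. At each transit node $j$, a reload arc from $j_m$ to $j_n$ carries a flow $h_{mn}\ge0$.

Let $I_m$ and $O_m$ be the sums of $y_a$ over the arcs of color $m$ in $\delta^-(j)$ and $\delta^+(j)$, respectively. The COLORED-GRAPH model requires flow conservation at each copy of $j$:

$$I_m+\sum_n h_{nm}=O_m+\sum_n h_{mn}\qquad\text{for all }m\in C_j. \tag{3.5}$$

The local cost is $\sum_{m,n}R^j_{mn}h_{mn}$.

These are the objective and constraints (4.1)–(4.6) of [4]. Allowing $m=n$ is harmless, because $h_{mm}$ costs nothing and cancels from (3.5). Reload variables at $s$ and $t$ appear in none of those constraints, so we take them to be zero.

### *3.3. Upper Bounds on the Variables*

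If the binary variables of [4] are relaxed to $[0,1]$, rather than to nonnegative values, the models also contain upper bounds. The bounds $y\le1$ and $f\le1$ follow from (3.2)–(3.4). The bounds $h\le1$ do not affect the optimal value, for the following standard reason.

Each commodity is a unit flow in the colored graph from the copies of $s$ to the copies of $t$. While its support contains a directed cycle, subtract the least flow on that cycle from all of its arcs. This preserves feasibility, does not raise the cost, and shrinks the support. When no cycle remains, let $(p,q)$ be an arc of the support, and let $S$ be the set of nodes reachable from $q$ in the support. No flow leaves $S$, so at most one unit enters it. As $p\notin S$, the arc $(p,q)$ carries at most one unit.

## 4. EQUIVALENCE OF THE LINEAR PROGRAMMING RELAXATIONS AND MODEL ENHANCEMENTS

Throughout this section we assume (1.1).

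### *4.1. Equivalence of the Linear Programming Relaxations*

Fix $(u,y)$ satisfying (3.1)–(3.3). Every remaining variable and constraint belongs to one commodity and one transit node $j$. It therefore suffices to convert a solution $f$ of (3.4) at $j$ into a solution $h$ of (3.5), and conversely, without raising the local cost. We write $R$ for $R^j$.

**From $f$ to $h$.** Let $h_{mn}$ be the sum of the $f_{ab}$ with $c(a)=m$ and $c(b)=n$. The cost is unchanged. By (3.4), we have $\sum_n h_{mn}=I_m$ and $\sum_n h_{nm}=O_m$, so (3.5) holds.

**From $h$ to $f$.** Form a nonnegative matrix $x$ with rows indexed by $\delta^-(j)\cup C_j$ and columns indexed by $\delta^+(j)\cup C_j$. Set

$$x_{a,c(a)}=y_a,\qquad x_{mn}=h_{mn},\qquad x_{c(b),b}=y_b,$$

and set all other entries to zero. By (3.5), the matrix has the following property.

> (P) Each arc row $a$ sums to $y_a$, each arc column $b$ sums to $y_b$, and each color has equal row and column sums.

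Let an arc stand for its color in the subscripts of $R$, and define the cost of $x$ as $\sum_{p,q}R_{pq}x_{pq}$. Since $R_{mm}=0$, this equals the cost of $h$.

We now eliminate a color $m$. Set $x_{mm}=0$, which affects neither (P) nor the cost, and let $X$ be the common sum of row $m$ and column $m$. Delete this row and column and, if $X>0$, replace each remaining entry by

$$x'_{pq}=x_{pq}+\frac{x_{pm}\,x_{mq}}{X}. \tag{4.1}$$

If $X=0$, only zeros were deleted. Otherwise, the added terms sum to $x_{pm}$ along row $p$ and to $x_{mq}$ along column $q$. These are exactly the amounts deleted, so (P) is preserved. By (1.1), the added terms cost at most

$$\sum_{p,q\ne m}(R_{pm}+R_{mq})\frac{x_{pm}\,x_{mq}}{X}=\sum_{p\ne m}R_{pm}x_{pm}+\sum_{q\ne m}R_{mq}x_{mq},$$

which is the cost of the deleted entries. So the cost does not rise.

Eliminating the colors one after another leaves a nonnegative matrix $f$ indexed by $\delta^-(j)\times\delta^+(j)$. For this matrix, (P) is precisely (3.4), and its cost is at most that of $h$. This proves the theorem of [4].

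**Proposition 4.1.** *If the reload costs of an RCSTP instance satisfy the triangle inequality (1.1), then the linear programming relaxations of the LINE-GRAPH and COLORED-GRAPH formulations have the same optimal value.*

### *4.2. Enhanced Forcing Constraints*

The constraint families called Set 2 and Set 3 in [4] strengthen (3.2) by inequalities of the forms

$$y^{sp}_{ij}+y^{sq}_{ji}\le u_{\{i,j\}},\qquad y^{ps}_{ij}+y^{qs}_{ji}\le u_{\{i,j\}}. \tag{4.2}$$

It is remarked in [4] that the equivalence extends to the strengthened models. Here this is immediate. The conversions of Subsection 4.1 leave $(u,y)$ unchanged, and the cycle removal of Subsection 3.3 only decreases flows, so both preserve (4.2).

**Proposition 4.2.** *Under (1.1), the two linear programming bounds remain equal when the same collection of inequalities (4.2) is added to both formulations.*

## 5. SUMMARY AND CONCLUSIONS

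We have shown that the equivalence of the two reload cost formulations can be checked one node at a time. Summing over colors takes the line graph model to the colored graph model. The pivot (4.1) takes it back, and this is the only place where the triangle inequality is used. Neither conversion assumes an optimal solution or changes the design variables and arc flows, which is why the stronger forcing constraints need no separate argument. The same approach may be useful for other network design models that differ only in how they record transfers within a node.
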